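# Limits of the residual independence test for causal effects in linearly faithful models

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimates of causal effects from observational data are only as good as the set of covariates adjusted for. For linear models, Entner, Hoyer and Spirtes (2012) proposed to accept such a set when the residual of the treatment is non-Gaussian and independent of the residual of the outcome. They stated that, under linear faithfulness, an accepted set yields a consistent estimator. We show that this statement is false, although it holds for almost all parameter values, and we determine how much of it can be saved. We give a graphical condition, checkable in polynomial time, under which the statement is true. If the condition fails and every adjusted covariate is a parent of the treatment, the graph carries a linearly faithful counterexample. The condition is therefore exact when nothing is assumed about the edges leaving the adjusted covariates. In particular, the guarantee survives one omitted variable but not two. Finally, we show that no other test can restore it. With no covariates and a nonzero regression slope, independent residuals that both have a Gaussian component are compatible with all but at most three values of the causal effect.

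## 1 Introduction

An epidemiologist who cannot randomize an exposure $x$ will usually estimate its effect on an outcome $y$ by a regression that includes some set $\mathcal Z$ of covariates. Leaving out a common cause can make this estimator inconsistent, and so can including a common effect of two hidden variables. When the causal graph is known, the back-door criterion tells us which sets are safe (Pearl, 2009). When it is unknown, one would like the data to decide.

Entner et al. (2012) gave a test for this purpose in linear models. It compares the residual $r_x$ of $x$ given $\mathcal Z$ with the residual $r_y$ of $y$ given $x$ and $\mathcal Z$. Part (a) of their Theorem 1 shows that independent residuals imply consistency if the *disturbance* of $x$ is non-Gaussian. That assumption cannot be checked. Part (b) therefore asks only that the *residual* $r_x$ be non-Gaussian, and assumes linear faithfulness in exchange. This is the part that matches the checks their algorithm performs.

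In this paper we show that part (b) fails, already with four variables. It does hold outside a set of parameters of measure zero, so the issue is whether faithfulness excludes that set. This amounts to comparing the set with exponentially many partial correlations. Our main result reduces the comparison to three conditions on pairs of disjoint paths. The resulting criterion is sufficient for the guarantee on every graph. It is also necessary whenever $\mathcal Z$ consists of parents of $x$, which includes the case $\mathcal Z=\emptyset$. Parts (a) and (c) of the original theorem are not affected.

Work on non-Gaussian models with hidden variables typically assumes that the disturbances are non-Gaussian, that the parameters are generic, or both (Hoyer et al., 2008; Wang and Drton, 2023; Tramontano et al., 2024). It therefore does not address this question, and we know of no earlier counterexample. The idea of hiding confounding in Gaussian noise appears in Genin (2021), who showed that causal orientation is not statistically decidable under confounding. Kugler et al. (2026) illustrate that ordinary faithfulness need not imply its linear version; our models satisfy the linear version. Closest to our main theorem is the work of Drton et al. (2024), who ask what follows when one extra conditional independence is imposed on a Gaussian graphical model. Our extra constraint instead concerns a disturbance. The criterion uses the Bayes-ball construction (Shachter, 1998) and the trek separation theorem (Sullivant et al., 2010).

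## 2 Model and Criterion

### 2.1 A Four-Variable Example

Consider the model

$$s=e_s,\qquad w=s+e_w,\qquad x=2w-s+e_x,\qquad y=-x+4w+e_y. \tag{1}$$

The disturbances are independent and centered. Let $e_s$ and $e_x$ be standard Gaussian, let $e_w$ have any non-Gaussian distribution with variance 1, and let $e_y$ have variance 2. The covariance matrix of $(s,w,x,y)$ is

$$\begin{pmatrix}1&1&1&3\\1&2&3&5\\1&3&6&6\\3&5&6&16\end{pmatrix}.$$

Of its 24 partial correlations, the only one that vanishes is that of $s$ and $y$ given $\{w,x\}$ (see Appendix B). The graph entails this zero, so the model is linearly faithful. The three tetrad differences are also nonzero, so the model remains faithful if we count all minors of the covariance matrix.

Take $\mathcal Z=\emptyset$. The regression coefficient of $y$ on $x$ is $+1$, whereas the causal effect is $-1$. The residuals are

$$r_x=(e_s+e_x)+2e_w,\qquad r_y=2(e_s-e_x)+e_y .$$

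The first is non-Gaussian. The two are independent, because $e_s+e_x$ and $e_s-e_x$ are. Thus the test accepts an estimate with the wrong sign. Hidden variables are not needed for this. If $s$ and $w$ are observed, the test accepts both $\emptyset$ and $\{w\}$, with estimates $+1$ and $-1$.

The gap in the original argument is in Lemma 1 of Entner et al. (2012), according to which $e_w$ must enter $r_y$. Its proof applies faithfulness to the partial correlation of $e_w$ and $y$ given $x$. But faithfulness was assumed for the variables of the model, and $e_w$ is not one of them. If $w$ had no parents, it would equal $e_w$ and the step would be valid. This suggests asking when some variable can stand in for a disturbance.

### 2.2 Problem Definition

Let $G$ be a directed acyclic graph (DAG) on a set $\mathcal V$ containing $x$ and $y$. As in Entner et al. (2012), $x$ and $y$ come last in the causal order: $y$ has no children, and $x$ has no child other than possibly $y$. A *model* on $G$ is

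$$\boldsymbol v=\mathbf B\boldsymbol v+\boldsymbol e, \tag{2}$$

where $\mathbf B$ is supported on the edges of $G$. The disturbances $e_u$ are independent and centered, with variances $0<\omega_u<\infty$. The causal effect $\alpha$ is the coefficient of $x$ in the equation for $y$. The model is *linearly faithful* if every vanishing partial correlation among the variables in $\mathcal V$ corresponds to a d-separation in $G$ (Spirtes et al., 2000).

Fix $\mathcal Z\subseteq\mathcal V\setminus\{x,y\}$. We call the vertices outside $\mathcal Z\cup\{x,y\}$ *omitted*, whether or not they are observed. The population least squares regressions

$$x=\boldsymbol b^T\boldsymbol z+r_x,\qquad y=ax+\boldsymbol c^T\boldsymbol z+r_y$$

define the residuals. The adjusted estimator is consistent exactly when $a=\alpha$.

A model *fools* the test if $r_x$ is non-Gaussian and independent of $r_y$, but $a\ne\alpha$. The test is *sound* on $(G,\mathcal Z)$ if no linearly faithful model on $G$ fools it. Theorem 1(b) of Entner et al. (2012) asserts soundness on every pair $(G,\mathcal Z)$.

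### 2.3 Graphical Criterion for Soundness

Delete from $G$ the edge $x\to y$ and all edges leaving $\mathcal Z$, and call the result $G_0$. Form a directed graph $\Gamma$ as follows.

- Each $u\notin\mathcal Z$ gives two vertices $u^\uparrow,u^\downarrow$ and an arc $u^\uparrow\to u^\downarrow$.
- Each $z\in\mathcal Z$ gives a single vertex $z^\uparrow=z^\downarrow$.
- Each edge $t\to u$ of $G_0$ gives the arcs $u^\uparrow\to t^\uparrow$ and $t^\downarrow\to u^\downarrow$.

Directed paths in $\Gamma$ trace walks in $G_0$ that are active given $\mathcal Z$. A set of $k$ vertices is *linked* to another if there are $k$ vertex-disjoint directed paths from the first set to the second. Any pairing of endpoints is allowed, and so are paths with one vertex.

**Definition 1.** A vertex $w\in\mathcal V\setminus\{x,y\}$ is *blind* if the following hold in $\Gamma$:

1. $w^\downarrow$ has a path to $x^\downarrow$ and a path to $y^\downarrow$;
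2. $\{x^\uparrow,w^\downarrow\}$ is linked to $\{y^\downarrow,w^\uparrow\}$;
3. for every omitted $t$ such that $t^\uparrow$ has a path to $x^\downarrow$, the set $\{t^\uparrow,w^\downarrow\}$ is linked to $\{x^\downarrow,y^\downarrow\}$.

All blind vertices can be found by solving $O(|\mathcal V|^2)$ flow problems of value at most two. Each takes time linear in the size of $G$.

**Theorem 1.** *For $G$ and $\mathcal Z$ as in Section 2.2, the following hold.*

*(a) If a linearly faithful model fools the test, then every non-Gaussian disturbance entering $r_x$ belongs to a blind vertex. Hence the test is sound on $(G,\mathcal Z)$ if there is no blind vertex.*

*(b) Suppose that $w$ is blind and that every member of $\mathcal Z$ is a parent of $x$. Then there are coefficients and variances, linearly faithful to $G$, such that the test is fooled whenever $e_w$ is non-Gaussian and the other disturbances are Gaussian. If $G$ contains $x\to y$, they can be chosen so that $a$ and $\alpha$ have opposite signs.*

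*(c) The pairs $(\mathbf B,\boldsymbol\omega)$ for which some choice of disturbance distributions fools the test form a set of Lebesgue measure zero.*

The proof is in Appendix A. Each condition of Definition 1 has its own role. Condition 1 lets $e_w$ take part in the confounding. Condition 3 says that no variable stands in for $e_w$. Given these two, condition 2 says that some *positive* value of $\omega_x$ can cancel $e_w$ from $r_y$. The main work is in part (b), where we must show that this cancellation forces no new partial correlation to vanish, for any pair of variables and any conditioning set.

Like the back-door criterion, Definition 1 ignores the edges leaving $\mathcal Z$. We can always add the edges from $\mathcal Z$ to $x$ without changing $\Gamma$. Parts (a) and (b) thus give an exact characterization.

**Corollary 1.** *The test is sound on all DAGs that agree with $G$ apart from the edges leaving $\mathcal Z$ if and only if $(G,\mathcal Z)$ has no blind vertex.*

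## 3 Applying the Criterion

The test is meant for unknown graphs, so we first ask what can be guaranteed from the number of omitted variables alone.

**Corollary 2.** *If at most one vertex is omitted, the test is sound on every $G$. If at least two are omitted, it is unsound on every complete DAG with $x$ and $y$ last.*

*Proof.* No arc enters $x^\uparrow$ or $y^\uparrow$. A path from any other vertex to $x^\downarrow$ or $y^\downarrow$ must therefore end with an arc from $t^\downarrow$, for some omitted $t$. With no omitted vertex, condition 1 fails. With a single omitted vertex $t$, condition 1 gives a path from $t^\uparrow$ to $x^\downarrow$. Condition 3 then fails, since both paths would contain $t^\downarrow$.

In a complete DAG, let $s$ and $w$ be the first two omitted vertices. Condition 1 is immediate. For condition 2, use $x^\uparrow\to w^\uparrow$ and $w^\downarrow\to y^\downarrow$. For condition 3, use $w^\downarrow\to y^\downarrow$ and $t^\uparrow\to s^\uparrow\to s^\downarrow\to x^\downarrow$, without the first arc if $t=s$. So $w$ is blind and Theorem 1(b) applies. □

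An omitted vertex $w$ with no parents is never blind: if condition 1 holds, condition 3 fails for $t=w$. In the graph $x\leftarrow u_1\to z\leftarrow u_2\to y$ with $\mathcal Z=\{z\}$, the vertex $z$ fails condition 2. The test is therefore sound on the two standard examples, a single confounder and a single collider.

One might hope that it suffices for hidden variables to have no parents and for all covariates to be adjusted for. It does not. Let $u_1$ and $u_2$ be parentless, let each point to $z$, $x$ and $y$, and add $z\to x\to y$. Take $\mathcal Z=\{z\}$. Then $z$ is blind, since a path from $z$ can use one hidden variable while a second path uses the other. So the test is unsound.

This example also shows that the assumption on $\mathcal Z$ in Theorem 1(b) cannot simply be dropped. Remove the edge $z\to x$. The vertex $z$ is still the only blind one, but now it has no children. So $e_z$ disappears from $r_y$ only if the regression coefficient of $z$ is zero. Faithfulness forbids this, and the test is sound.

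## 4 Limits on Other Tests

We next ask whether a different check on the observed distribution could replace non-Gaussianity of $r_x$. A random variable *has a Gaussian component* if it is distributed as the sum of a nondegenerate Gaussian and an independent remainder. Genin and Mayo-Wilson (2024) use the absence of such components as an assumption for causal discovery.

**Theorem 2.**

*(a) Suppose that $r_x$ and $r_y$ are independent and that at least one of them has no Gaussian component. Then $a=\alpha$, with or without faithfulness.*

*(b) Suppose that only $x$ and $y$ are observed and that $y=ax+r_y$ with $a\neq0$. Let $x$ and $r_y$ be independent, centered and of finite variance, and let both have a Gaussian component. Then for all but at most three real numbers $\alpha$, this distribution of $(x,y)$ is generated by a linearly faithful model with causal effect $\alpha$ and at most two hidden variables.*

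Part (a) is a direct consequence of the argument for Theorem 1(a) of Entner et al. (2012). Part (b) shows that, with no covariates and $a\ne0$, linear faithfulness adds nothing to it. The proof is in Appendix B.

The condition in part (a) cannot be verified from a finite sample. Consider any rule that certifies consistency from $n$ observations of $(x,y)$. Suppose it does so with probability at most $\eta$ in every linearly faithful model with non-Gaussian $x$ and $|a-\alpha|\ge1$. Then the same bound holds in every unconfounded model with $a\ne0$, non-Gaussian $x$, and densities for $x$ and $r_y$. To see this, add independent $N(0,\tau^2)$ noise to $x$ and $r_y$ and apply part (b). As $\tau\to0$, the distribution of the sample converges in total variation to the original one.

## 5 Conclusions

A non-Gaussian treatment residual that is independent of the outcome residual certifies consistency for almost all parameters, but not for all linearly faithful ones. When the edges leaving the adjustment set are unrestricted, faithfulness suffices exactly when there is no blind vertex. One case remains unclassified: a fixed graph that has a blind vertex and in which some adjusted covariate is known not to be a parent of the treatment. As Section 3 shows, such knowledge can restore soundness.

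## Appendix A: Proof of Theorem 1

We use two published results.

**Darmois–Skitovitch Theorem** (Darmois, 1953; Skitovitch, 1953). If two linear combinations of finitely many independent random variables are independent, then each variable with a nonzero coefficient in both is Gaussian.

**Trek Separation Theorem** (Sullivant et al., 2010, in its disjoint-path form). Given a DAG, take distinct vertices $u^\uparrow,u^\downarrow$ and an arc $u^\uparrow\to u^\downarrow$ for each $u$. Add arcs $u^\uparrow\to t^\uparrow$ and $t^\downarrow\to u^\downarrow$ for each edge $t\to u$. For $|I|=|J|$, the covariance minor $\det\Sigma_{IJ}$ is a nonzero polynomial in the parameters if and only if $I^\uparrow$ is linked to $J^\downarrow$.

We also use the standard fact that a partial covariance vanishes for all parameters exactly when the corresponding d-separation holds.

**Notation.** Let $\mathrm{fa}(u)$ consist of $u$ and its parents. Write the model as $L\boldsymbol v=\boldsymbol e$, where $L_{ut}=0$ unless $t\in\mathrm{fa}(u)$. We allow the diagonal entries of $L$ to be any nonzero numbers. Dividing each equation by its diagonal entry recovers (2) and only rescales the disturbances. The parameter is $\theta=(L,\boldsymbol\omega)$, and $\equiv$ denotes equality of rational functions of $\theta$. Put $\Omega=\operatorname{diag}(\boldsymbol\omega)$, $A=L^{-1}$ and $\Sigma=A\Omega A^T$.

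For $T\subseteq\mathcal V$, let $L_{-T}$ be $L$ without the columns in $T$, and define

$$K_T=\begin{pmatrix}-\Omega&L_{-T}\\ L_{-T}^T&0\end{pmatrix}.$$

Its indices are the symbols $e_u$ for $u\in\mathcal V$, followed by the vertices $t\notin T$. Write $\langle i,j\rangle_T$ for the entries of $K_T^{-1}$, and set this bracket to zero if $i$ or $j$ is a vertex in $T$.

The matrix $L_{-T}^T\Omega^{-1}L_{-T}$ is the block of $\Sigma^{-1}$ on $\mathcal V\setminus T$. Block inversion therefore gives $\det K_T=\pm(\det L)^2\det\Sigma_{TT}$ and the following:

- $\langle t,t'\rangle_T$ is the partial covariance of $t$ and $t'$ given $T$;
- $\langle e_u,t\rangle_T$ is the coefficient of $e_u$ in the residual of $t$ given $T$;
- $\langle e_u,e_{u'}\rangle_T=-A_{Tu}^T\Sigma_{TT}^{-1}A_{Tu'}$.

In particular, $\langle t,t\rangle_T>0$ for $t\notin T$. Also $\langle e_u,e_u\rangle_T\le0$, with equality only if $A_{Tu}=0$. Differentiating the inverse gives, for $t\in\mathrm{fa}(u)$,

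$$\frac{\partial\langle i,j\rangle}{\partial\omega_u}=\langle i,e_u\rangle\langle j,e_u\rangle,\qquad
\frac{\partial\langle i,j\rangle}{\partial L_{ut}}=-\langle i,e_u\rangle\langle j,t\rangle-\langle i,t\rangle\langle j,e_u\rangle. \tag{3}$$

Let $S=\mathcal Z\cup\{x\}$. Define the following quantities, all evaluated with $L_{xx}=1$ and $L_{yx}=0$:

$$X(i)=\langle i,x\rangle_{\mathcal Z},\quad Y(i)=\langle i,y\rangle_{\mathcal Z},\quad P=\langle x,y\rangle_{\mathcal Z},\quad Q=\langle x,x\rangle_{\mathcal Z}-\omega_x .$$

For $i\neq x$, none of them depends on $\omega_x$. The matrix $K_S$ is $K_{\mathcal Z}$ with the index $x$ deleted, and it contains neither $L_{xx}$ nor $L_{yx}$. Hence

$$\langle i,y\rangle_S=Y(i)-\beta X(i),\qquad \beta=\frac{P}{Q+\omega_x}. \tag{4}$$

The bias $a-\alpha$ equals $L_{xx}\beta$. For a fixed $w\notin\{x,y\}$, abbreviate $X_w=X(e_w)$ and $Y_w=Y(e_w)$, and put

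$$N=-\langle e_w,e_w\rangle_{\mathcal Z}\ge0,\qquad \Delta=X_wY_w+NP,\qquad D(t)=X(t)Y_w-Y(t)X_w .$$

**Lemma 1.** *The three conditions of Definition 1 are equivalent, respectively, to:*

1. $X_wY_w\not\equiv0$;
2. $\Delta\not\equiv0$;
3. $D(t)\not\equiv0$ *for every omitted $t$ with* $X(t)\not\equiv0$.

*Proof.* The matrix $K_{\mathcal Z}$ does not contain the coefficients of edges leaving $\mathcal Z$, so we may work in $G_0$. Let $I,J$ be sets of equal size, both disjoint from $\mathcal Z$. The $(I,J)$ minor of the partial covariance matrix given $\mathcal Z$ is $\det\Sigma_{I\cup\mathcal Z,J\cup\mathcal Z}/\det\Sigma_{\mathcal Z\mathcal Z}$.

Take disjoint paths from $(I\cup\mathcal Z)^\uparrow$ to $(J\cup\mathcal Z)^\downarrow$ in the graph of the trek separation theorem. Gluing each $z^\downarrow$ to $z^\uparrow$ and discarding cycles links $I^\uparrow$ to $J^\downarrow$ in $\Gamma$. Conversely, given such a linking in $\Gamma$, cut its paths at the vertices of $\mathcal Z$ and add $z^\uparrow\to z^\downarrow$ for each unused $z$. So the minor is not identically zero exactly when $I^\uparrow$ is linked to $J^\downarrow$ in $\Gamma$.

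To handle the index $e_w$, split off two independent summands $w',w''$ from $e_w$ and regard them as new parents of $w$. Given $\mathcal Z$, the partial covariance of either with an original variable $t$ is a nonzero multiple of $\langle e_w,t\rangle_{\mathcal Z}$. Their partial covariance with each other is the product of these two multipliers times $\langle e_w,e_w\rangle_{\mathcal Z}$.

Up to nonzero factors, $X_w$ and $Y_w$ are thus the partial covariances of $w'$ with $x$ and $y$. Likewise, $\Delta$ is the minor for $(\{x,w'\},\{y,w''\})$, and $D(t)$ is the minor for $(\{t,w'\},\{x,y\})$. A path from $w'^{\uparrow}$ enters the original graph at $w^\downarrow$, and a path to $w''^{\downarrow}$ leaves it at $w^\uparrow$. Any other use of the new vertices is a removable detour from $w^\uparrow$ to $w^\downarrow$. The three equivalences follow. □

**Proof of Theorem 1 (a) and (c).** Take $L$ with unit diagonal, and suppose that the model fools the test, so that $\beta\ne0$. Some non-Gaussian disturbance enters $r_x$; let $e_w$ be any such disturbance. By the Darmois–Skitovitch theorem it does not enter $r_y$. We have $w\neq y$, since $e_y$ does not enter $r_x$. We have $w\ne x$, since $e_x$ has coefficient $-\beta$ in $r_y$. By (4), $Y_w=\beta X_w\ne0$. This gives condition 1, and also

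$$\omega_x=f,\qquad\text{where } f=PX_w/Y_w-Q. \tag{5}$$

Since $f$ does not depend on $\omega_x$, equation (5) defines a null set for each $w$. This proves (c).

Next, $\Delta=\beta\,(X_w^2+N(Q+\omega_x))\ne0$, which gives condition 2.

Suppose that condition 3 fails at $t$. Then $D(t)=0$, so $Y(t)=\beta X(t)$ and $\langle t,y\rangle_S=0$ in the given model. On the other hand, $P\not\equiv0$ and $X(t)\not\equiv0$, so by (4) the function $\langle t,y\rangle_S$ depends on $\omega_x$. Hence $S$ does not d-separate $t$ and $y$, and the model is not linearly faithful. □

For part (b) we need to know what it means for a bracket to be unaffected by a coefficient. The two terms of its derivative in (3) could cancel, so we use the second derivative as well.

**Lemma 2.** *Let $t\in\mathrm{fa}(u)\setminus T$. Suppose that $\langle i,j\rangle_T$ stays constant when $L_{ut}$ alone is varied near its current value. Then*

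$$\langle i,e_u\rangle_T\langle j,e_u\rangle_T=0\qquad\text{and}\qquad\langle e_u,e_u\rangle_T\langle i,t\rangle_T\langle j,t\rangle_T=0 .$$

*Proof.* Put $g=\langle i,e_u\rangle$, $h=\langle j,e_u\rangle$, $g'=\langle i,t\rangle$ and $h'=\langle j,t\rangle$. The first derivative gives $gh'+g'h=0$. The second derivative of $K_T^{-1}$ is $2K_T^{-1}\dot K K_T^{-1}\dot K K_T^{-1}$, where $\dot K=\partial K_T/\partial L_{ut}$. It gives

$$gh\,\langle t,t\rangle+(gh'+g'h)\langle e_u,t\rangle+g'h'\langle e_u,e_u\rangle=0 .$$

The middle term is zero. Multiplying by $gh$ and using $g'h=-gh'$, we obtain

$$(gh)^2\langle t,t\rangle=(gh')^2\langle e_u,e_u\rangle\le0 .$$

So $gh=0$, and then $g'h'\langle e_u,e_u\rangle=0$. □

**Proof of Theorem 1 (b).** Let $w$ be blind. By Lemma 1, $X_wY_w\not\equiv0$. Also $P\not\equiv0$, because $\partial P/\partial\omega_w=X_wY_w$. With $f$ as in (5), the coefficient of $e_w$ in $r_y$ is

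$$E:=\langle e_w,y\rangle_S=\frac{Y_w\,(\omega_x-f)}{Q+\omega_x}.$$

Let $H$ be the set of parameters with $Y_w\ne0$ and $\omega_x=f>0$.

*Step 1: $H$ is not empty.* We have $\omega_wX_w=\sum_{t\in\mathrm{fa}(w)}L_{wt}X(t)$. So some omitted $t_0\in\mathrm{fa}(w)$ has $X(t_0)\not\equiv0$, and therefore $D(t_0)\not\equiv0$. Let a prime denote $\partial/\partial L_{wt_0}$. From (3),

$$(X_w/Y_w)'=\frac{N\,D(t_0)}{Y_w^2},\qquad P'=-X_wY(t_0)-X(t_0)Y_w,\qquad Q'=-2X_wX(t_0).$$

Hence $f'=\Delta\,D(t_0)/Y_w^2\not\equiv0$.

By the formula for $\det K_S$, we have $E\det K_S=C\,(\omega_x-f)$, where $C\not\equiv0$ does not involve $\omega_x$. The left side is a cofactor of $K_S$ in which row $e_w$ is deleted, so $L_{wt_0}$ occurs in only one of its entries. Thus $C$ and $Cf$ are affine in $L_{wt_0}$. For generic values of the other parameters, $f$ is therefore a nonconstant ratio of affine functions of $L_{wt_0}$. Such a function is positive on some interval.

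It follows that $H$ is the graph of a rational function over a nonempty open set. In particular, a rational function defined on $H$ vanishes either on all of $H$ or on a null subset of it.

We claim that no partial covariance $F=\langle v,v'\rangle_T\not\equiv0$ vanishes on all of $H$. Suppose that one does. Steps 2 to 6 derive a contradiction.

*Step 2: choice of a point.* The cofactor $F\det K_T$ is affine in $\omega_x$. It therefore equals $F_1(\omega_x-f)$, where $F_1\not\equiv0$ does not involve $\omega_x$. Consider the finitely many functions $F_1$, $X_w$, $P$, the $D(t)$, the entries of $A$, and all brackets. Fix $\theta\in H$ at which each of them is nonzero unless it vanishes on all of $H$.

Near $\theta$, the zero sets of $E$ and $F$ both equal $H$, and both functions have a nonzero derivative in $\omega_x$. Their gradients at $\theta$ are thus nonzero multiples of each other. At $\theta$, write

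$$m(i)=\langle e_w,i\rangle_S,\quad n(i)=\langle y,i\rangle_S,\quad p(i)=\langle v,i\rangle_T,\quad q(i)=\langle v',i\rangle_T .$$

Let $\mathcal A$ be the set of ancestors of $S$, including $S$. By the choice of $\theta$, we have $A_{Su}\ne0$ exactly when $u\in\mathcal A$. Since $X_w\ne0$, we have $w\in\mathcal A$.

We now show that $S\subseteq T$. Let $t\in S$. By hypothesis $t\in\mathrm{fa}(x)$, and $E$ does not involve $L_{xt}$. Small changes of $L_{xt}$ therefore stay in $H$ and keep $F=0$. If $t\notin T$, Lemma 2 gives $p(e_x)q(e_x)=0$. By (3), this contradicts $\partial F/\partial\omega_x\ne0$. So $S\subseteq T$, and in particular $\langle e_w,e_w\rangle_T<0$.

*Step 3: comparing gradients.* For omitted $t$, equation (4) gives

$$n(t)=-D(t)/X_w. \tag{6}$$

Since $n(e_w)=E=0$, equation (3) gives $\partial E/\partial\omega_w=0$ and $\partial E/\partial L_{wt_0}=-m(e_w)n(t_0)\ne0$. The corresponding derivatives of $F$ are then also zero and nonzero, respectively. After exchanging $v$ and $v'$ if necessary,

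$$q(e_w)=0,\qquad p(e_w)\ne0,\qquad q(t_0)\ne0. \tag{7}$$

Call $u$ *active* if $q(t)\ne0$ for some $t\in\mathrm{fa}(u)$. Then $w$ is active.

By the choice of $\theta$, the function $\langle e_w,v'\rangle_T$ vanishes on $H$. Its gradient is nonzero, since its derivative in $L_{wt_0}$ is $-\langle e_w,e_w\rangle_T\,q(t_0)$. If $i$ is any index with $q(i)=0$, then $\langle i,v'\rangle_T$ also vanishes on $H$. Its gradient is therefore $\gamma_i$ times that of $\langle e_w,v'\rangle_T$, for some number $\gamma_i$. Put

$$\xi_i(j)=\langle i,j\rangle_T-\gamma_i\langle e_w,j\rangle_T .$$

By (3), for all $u$ and all $t\in\mathrm{fa}(u)$,

$$\xi_i(e_u)\,q(e_u)=0,\qquad \xi_i(e_u)\,q(t)+\xi_i(t)\,q(e_u)=0 .$$

Multiplying the second equation by $\xi_i(e_u)$ shows that both of its terms vanish. Thus, whenever $q(i)=0$,

$$\xi_i(e_u)=0\ \text{ for active }u,\qquad \xi_i(t)\,q(e_t)=0\ \text{ for every vertex }t. \tag{8}$$

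*Step 4: if $t\in\mathcal A$ and $q(t)=0$, then $m(t)=0$.* This holds by convention for $t\in S$, so let $t$ be omitted.

We first show that $F$ stays zero when $L_{tt}$ is varied. If $t\in T$, then $F$ does not involve $L_{tt}$. Let $t\notin T$, and suppose that $q(e_t)\neq0$. Then (8) gives $\xi_t(t)=\xi_t(e_w)=0$. These two equations imply $\langle t,t\rangle_T=\gamma_t^2\langle e_w,e_w\rangle_T\le0$, which is impossible. So $q$ vanishes at both $t$ and $e_t$. The product $K_Tq$ is then unchanged when $L_{tt}$ varies. Hence $q$ remains column $v'$ of $K_T^{-1}$, and $F=q(v)$ remains zero.

Small changes of $L_{tt}$ therefore stay in $H$ and keep $E=0$. Since $\langle e_t,e_t\rangle_S\ne0$, Lemma 2 gives $m(t)n(t)=0$. There are two cases.

- If $X(t)\not\equiv0$, then $n(t)\ne0$ by (6) and condition 3. So $m(t)=0$.
- If $X(t)\equiv0$, then differentiating in $\omega_w$ gives $\langle e_w,t\rangle_{\mathcal Z}X_w\equiv0$. So $m(t)=\langle e_w,t\rangle_{\mathcal Z}-X_wX(t)/(Q+\omega_x)=0$.

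*Step 5: if $u\notin\mathcal A$ is active, then $p(e_u)=0$.* Since $A_{Su}=0$, we have $m(e_u)=0$, so $\partial E/\partial\omega_u=0$. Hence $p(e_u)q(e_u)=0$, and we may assume that $q(e_u)=0$.

Apply (8) with $i=e_u$ and $\gamma=\gamma_i$. Both $u$ and $w$ are active, so

$$0=\xi_i(e_u)-\gamma\,\xi_i(e_w)=-(A_{Tu}-\gamma A_{Tw})^T\Sigma_{TT}^{-1}(A_{Tu}-\gamma A_{Tw}).$$

Thus $A_{Tu}=\gamma A_{Tw}$. Restricting to the rows in $S\subseteq T$ gives $\gamma=0$. So $A_{Tu}=0$ and $\langle e_w,e_u\rangle_T=0$. Now apply (8) with $i=v$, which is allowed because $q(v)=F=0$. It gives $p(e_u)=\gamma_v\langle e_w,e_u\rangle_T=0$.

*Step 6: the contradiction.* The residual of $v$ given $T$ is $\rho=\sum_up(e_u)e_u$. It is uncorrelated with $S$, and so is each $e_u$ with $u\notin\mathcal A$. Hence

$$\rho_{\mathcal A}=\sum_{u\in\mathcal A}p(e_u)e_u=\sum_{t\in\mathcal A}c_t\,t,\qquad\text{where } c_t=\sum_{u\in\mathcal A}p(e_u)L_{ut},$$

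equals its own residual given $S$. Comparing the coefficients of $e_w$ gives

$$p(e_w)=\sum_{t\in\mathcal A}c_t\,m(t).$$

Consider a term with $m(t)\ne0$. By Step 4, $q(t)\ne0$, so $t\notin T\cup\{v\}$. Since $\rho$ is a combination of $v$ and the variables in $T$, its coefficient on $t$ is zero. That is, $\sum_{u\in\mathcal V}p(e_u)L_{ut}=0$. Every $u$ with $t\in\mathrm{fa}(u)$ is active, so by Step 5 the terms with $u\notin\mathcal A$ vanish. Hence $c_t=0$.

It follows that $p(e_w)=0$, contradicting (7). This proves the claim.

*Step 7: the counterexample.* There are finitely many partial covariances. By the claim, almost every point of $H$ is linearly faithful and has $X_wP\ne0$. At such a point $a\ne\alpha$, and $e_w$ enters $r_x$ but not $r_y$.

Let $e_w$ be non-Gaussian and let the other disturbances be Gaussian. Then $r_x$ is a nonzero multiple of $e_w$ plus an independent Gaussian term, so it is non-Gaussian. That Gaussian term and $r_y$ are jointly Gaussian and uncorrelated, and the pair is independent of $e_w$. Hence $r_x$ and $r_y$ are independent, and the test is fooled.

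Finally, if $x\to y$ is an edge, then $L_{yx}$ is a free coordinate on $H$ that changes $\alpha$ but not $a-\alpha$. So $a\alpha<0$ on a nonempty open subset of $H$, and we may choose the point there. □

## Appendix B: Proof of Theorem 2

**Proof of (a).** If $a\ne\alpha$, then $e_x$ enters both residuals. By the Darmois–Skitovitch theorem it is Gaussian, so both residuals have a Gaussian component. □

**Proof of (b).** For $\alpha=a$, use the model with no hidden variables. Otherwise put $\beta=a-\alpha$, $V=\operatorname{var}(x)$ and $R=\operatorname{var}(r_y)$. Assume that $\alpha\notin\{0,\ 2a,\ a-R/(aV)\}$. Consider

$$s=e_s,\qquad w=s+e_w,\qquad x=2w-s+e_x,\qquad y=\alpha x+2\beta w+e_y,$$

with $e_s,e_x\sim N(0,\varepsilon)$. Then

$$x=(e_s+e_x)+2e_w,\qquad y-ax=\beta(e_s-e_x)+e_y,$$

and these two variables are independent. Both target distributions have Gaussian components. For small $\varepsilon>0$ we can therefore choose $e_w$ and $e_y$ to reproduce them exactly. Writing $h=V/2-\varepsilon$, the variances are $\omega_w=h/2>0$ and $\omega_y=R-2\beta^2\varepsilon>0$.

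It remains to check faithfulness. The variances of $s,w,x,y$ are $\varepsilon$, $V/4+\varepsilon/2$, $V$ and $a^2V+R$. For each pair $ij$, the four partial correlations vanish exactly when the corresponding entries in the table do. Here $M_k=\Sigma_{ij}\Sigma_{kk}-\Sigma_{ik}\Sigma_{jk}$.

| $ij$ | $\Sigma_{ij}$ | given one variable | given the other | $(\Sigma^{-1})_{ij}$ |
|---|---|---|---|---|
| $sw$ | $\varepsilon$ | $M_x=\varepsilon V/2$ | $M_y=\varepsilon[a^2V+R-(a+\beta)(aV/2+\beta\varepsilon)]$ | $-2/h-2/\varepsilon$ |
| $sx$ | $\varepsilon$ | $M_w=-\varepsilon h/2$ | $M_y=\varepsilon(R-a\beta V)$ | $1/\varepsilon$ |
| $sy$ | $(a+\beta)\varepsilon$ | $M_w=-\alpha\varepsilon h/2$ | $M_x=\beta\varepsilon V$ | $0$ |
| $wx$ | $V/2$ | $M_s=\varepsilon h$ | $M_y=V(R/2-a\beta\varepsilon)$ | $-2/\varepsilon+2\alpha\beta/\omega_y$ |
| $wy$ | $aV/2+\beta\varepsilon$ | $M_s=a\varepsilon h$ | $M_x=\beta\varepsilon V$ | $-2\beta/\omega_y$ |
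| $xy$ | $aV$ | $M_s=\varepsilon[aV-(a+\beta)\varepsilon]$ | $M_w=\alpha\varepsilon V/2$ | $-\alpha/\omega_y$ |

The entry $0$ corresponds to the d-separation of $s$ and $y$ by $\{w,x\}$. By assumption, $a$, $\alpha$, $\beta$, $a+\beta$ and $R-a\beta V$ are all nonzero. Every other entry is therefore a nonzero rational function of $\varepsilon$, and the model is linearly faithful for all sufficiently small $\varepsilon>0$. □

Model (1) is the case $\varepsilon=1$, $V=6$, $R=10$, $a=1$, $\alpha=-1$. The rows of the table are then $(1,3,1,-3)$, $(1,-1,-2,1)$, $(3,1,12,0)$, $(3,2,18,-4)$, $(5,2,12,-2)$ and $(6,3,-3,\tfrac12)$.

## References

Darmois, G. (1953). Analyse générale des liaisons stochastiques. *Revue de l'Institut International de Statistique*, 21:2–8.

Drton, M., Henckel, L., Hollering, B., and Misra, P. (2024). Faithlessness in Gaussian graphical models. arXiv preprint.

Entner, D., Hoyer, P. O., and Spirtes, P. (2012). Statistical test for consistent estimation of causal effects in linear non-Gaussian models. In *Proceedings of AISTATS 2012*.

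Genin, K. (2021). Statistical undecidability in linear, non-Gaussian causal models in the presence of latent confounders. In *Advances in Neural Information Processing Systems 34*.

Genin, K. and Mayo-Wilson, C. (2024). Success concepts for causal discovery. *Behaviormetrika*, 51.

Hoyer, P. O., Shimizu, S., Kerminen, A. J., and Palviainen, M. (2008). Estimation of causal effects using linear non-Gaussian causal models with hidden variables. *International Journal of Approximate Reasoning*, 49:362–378.

Kugler, H., Henckel, L., and Weichwald, S. (2026). Causal discovery needs explicit epistemic standards. arXiv:2611.03166.

Pearl, J. (2009). *Causality: Models, Reasoning, and Inference*. Cambridge University Press, 2nd edition.

Shachter, R. D. (1998). Bayes-ball: The rational pastime. In *Proceedings of UAI 1998*.

Skitovitch, V. P. (1953). On a property of the normal distribution. *Doklady Akademii Nauk SSSR*, 89:217–219.

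Spirtes, P., Glymour, C., and Scheines, R. (2000). *Causation, Prediction, and Search*. MIT Press, 2nd edition.

Sullivant, S., Talaska, K., and Draisma, J. (2010). Trek separation for Gaussian graphical models. *Annals of Statistics*, 38(3):1665–1685.

Tramontano, D., Drton, M., and Etesami, J. (2024). Parameter identification in linear non-Gaussian causal models under general confounding. arXiv:2405.20856.

Wang, Y. S. and Drton, M. (2023). Causal discovery with unobserved confounding and non-Gaussian data. *Journal of Machine Learning Research*, 24.
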